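# M-ary LOM trees against flat linear classifiers: a proof of the weak hypothesis assumption and the price of logarithmic time

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for LOM trees rest on a weak hypothesis assumption, which postulates a good split at every node. We prove this assumption, in a form scaled by Gini entropy, whenever the labels are given by a flat linear (argmax) classifier on $\mathbb R^d$. For every input distribution and every number $K$ of classes, some hyperplane has objective at least the node's Gini entropy divided by $17M(d+2)$. The order $1/d$ is optimal for fixed arity $M$. Hence a tree whose linear splits maximize the population objective within a constant factor reaches error $\delta$ at depth $O(d^2\log(K/\delta)\log(2/\delta))$, with no margin condition.

We then show that, in the worst case, this speed requires a very large tree. Suppose each input is routed to one leaf using at most $T\ge d$ linear tests and candidate labels in total. On some separable problems, accuracy $1/2$ then requires $\frac14(K/(352T))^{d/8}$ leaves. On others, of dimension at most $\ln^2K$, polynomial size and polylogarithmic $T$ allow only accuracy $K^{-\Omega(1)}$. These hard problems have very small margins.

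## 1. Background

A flat linear classifier computes one score per class and returns the largest, which takes time linear in $K$. Logarithmic-time trees aim at the same accuracy while visiting only a few nodes. The LOM tree (Choromanska & Langford, 2015) chooses each split by maximizing an objective that rewards balance and purity. Jernite, Choromanska & Sontag (2017) extended it to $M$ children.

The analysis of these trees follows Kearns & Mansour (1999): one assumes that a good split always exists and deduces that an entropy decreases. Choromanska, Choromanski & Bojarski (2016) do this for three entropies. Zhang & Zhao (2018) relate Gini entropy and its modified version to the error of an $M$-ary tree. The Recall Tree (Daumé et al., 2017) uses an assumption of the same kind.

None of these analyses says whether the assumption holds in the case that motivates them, where the splits are linear and a flat linear classifier is accurate. Nor do they say whether a small, fast tree can match that classifier. We answer both questions.

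- **The assumption is a theorem.** For linearly separable labels, a hyperplane always achieves a fraction of order $1/d$ of the Gini entropy (Theorem 2). LOM trees with approximately optimal splits therefore match the flat classifier at depth logarithmic in $K$. If that classifier has error $\eta$, they approach error $O(d\eta)$ (Theorem 3).
- **Fast trees can be forced to be huge.** In the worst case, every linear tree of constant accuracy and cost $K^{1-\Omega(1)}$ has $K^{\Omega(d)}$ leaves, however it is trained (Theorem 4 and Corollary 5).

Section 2 fixes notation and reviews earlier work. Section 3 states and proves the results. Section 4 gives two examples that delimit Theorem 2, and Section 5 concludes.

## 2. Previous related work

### 2.1 Tree-structured objectives

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,K\}$. We call it **linearly separable** if there are affine functions $f_1,\dots,f_K$ such that, almost surely, $Y$ is the unique maximizer of $f_i(X)$. This property passes to the conditional distribution at every node of a tree.

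An **$M$-ary linear split** sends $x$ to the largest of $M$ affine functions, with ties going to the smallest index. Children may be empty, so every halfspace gives such a split.

At a node, let $q_i$ be the proportion of class $i$. Let $p_{j|i}$ be the probability that class $i$ goes to child $j$, and put $p_j=\sum_iq_ip_{j|i}$. The objective of Jernite et al. (2017) is

$$J=\frac2M\sum_{i=1}^Kq_i\sum_{j=1}^M|p_j-p_{j|i}|=\frac4M\,V,\qquad V=\sum_iq_i\,\mathrm{TV}(p_{\cdot|i},p).\tag{1}$$

Here TV is total variation distance. Equivalently, $V$ is the total variation distance between the joint law of label and child and the product of its marginals.

### 2.2 Entropy-based criteria

The Shannon entropy, Gini entropy and error of a node are

$$G^e=\sum_iq_i\ln\frac1{q_i},\qquad G^g=\sum_iq_i(1-q_i),\qquad \epsilon=1-\max_iq_i.$$

Since $(\max_iq_i)^2\le\sum_iq_i^2\le\max_iq_i$, we have

$$\epsilon\le G^g\le2\epsilon.\tag{2}$$

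For a tree, each quantity is averaged over the leaves, weighted by their probabilities.

**Theorem 1** (Jernite et al., 2017). *Under their weak hypothesis assumption, which includes $J\ge\gamma$ at every node, error at most $\delta$ is reached with*

$$(1/\delta)^{\frac{16[M(1-2\gamma)+2\gamma](M-1)}{M^2\gamma^2\log_2e}\ln K}$$

*internal nodes.*

Zhang & Zhao (2018) give analogues in which $\ln K$ becomes a factor of order $K$ for Gini entropy and $K^{3/2}$ for modified Gini entropy. We use none of these bounds below.

Convexity gives $\mathrm{TV}(p_{\cdot|i},p)\le1-q_i$, so every split satisfies $V\le G^g$. A fixed $\gamma$ is therefore impossible at nearly pure nodes. The form of the assumption that can hold everywhere is a lower bound on $V/G^g$, and this is what we prove. We impose no separate balance condition.

### 2.3 Linear decision trees

Daniely, Sabato & Shalev-Shwartz (2012) compare flat linear classifiers with trees that have one leaf per class. Our trees may repeat labels.

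Specially designed shallow trees are known from point location. Kane, Lovett & Moran (2018) introduced the radial isotropic position of Forster (2002) into that problem. Hopkins, Kane, Lovett & Mahajan (2020) locate a point among $n$ hyperplanes with a randomized tree of depth $d^{1+o(1)}\log n$. Applied to the differences $f_i-f_k$, this gives accurate trees with a better dependence on $d$ than Theorem 3. Those results concern sequences of queries. They do not assert that one split is informative about the label, which is what a greedy objective needs.

Our proof of Theorem 2 uses two known tools: the leverage-reducing reweighting of Cohen et al. (2015), a relative of Forster's position, and random hyperplane rounding (Goemans & Williamson, 1995).

On the negative side, counting faces gives depth bounds for randomized algebraic decision trees (Grigoriev et al., 1996). Trees that compute the maximum exactly need exponential size (Grigoriev, Karpinski & Yao, 1998). Our hard instances use products of convex polygons, as do classical Voronoi diagrams with many faces (Seidel, 1987), and a standard dimension count for generic points. Theorem 4 bounds size and time together, on average, and down to polynomially small accuracy.

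## 3. Theoretical results and proofs

Throughout, $\kappa=68(d+2)$.

**Theorem 2.** *If $(X,Y)$ is linearly separable in $\mathbb R^d$, then some halfspace split has $V\ge G^g/\kappa$. Equivalently, for every $M\ge2$,*

$$J\ \ge\ \frac{G^g}{17M(d+2)}.$$

For example, take $M=2$ and any node where no class has a strict majority. The weak hypothesis assumption then holds with $\gamma=1/\kappa$, whatever $K$ and the margin are.

**Proof**

Discard classes of probability zero and assume $G^g>0$. For a halfspace, let $F_i$ be its probability under class $i$, and let $F=\sum_iq_iF_i$. Then $V=\sum_iq_i|F_i-F|$.

*Step 1: remove a dominant class.* Let class 1 be the most frequent. If $q_1<1/2$, put $\pi=q$. Otherwise put $\pi_1=1/2$ and $\pi_i=q_i/(2\epsilon)$ for $i\ne1$. In both cases $\pi$ is a probability vector with $\max_i\pi_i\le1/2$. Define

$$D=\sum_{i,k}\pi_i\pi_k|F_i-F_k|.$$

In the first case, the triangle inequality gives $V\ge D/2$. In the second, $F_1$ is a median of the $F_i$ under $q$, so

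$$V\ge\sum_iq_i|F_i-F_1|=2\epsilon\sum_i\pi_i|F_i-F_1|\ge\epsilon D.$$

By (2), $V\ge G^gD/2$ in both cases. It suffices to find a halfspace with $D\ge1/(34(d+2))$.

*Step 2: choose a norm adapted to the classifier.* Write $\bar x=(x,1)$ and $f_i(x)=w_i\cdot\bar x$. Put $z_i=(w_i,1)\in\mathbb R^{d+2}$ and $\Lambda=4(d+2)$. Fix $\mu>0$. For $\lambda\in[0,1]^K$, let

$$\Sigma(\lambda)=\mu I+\sum_i\pi_i\lambda_iz_iz_i^\top.$$

By Brouwer's theorem there is a $\lambda$ with

$$\lambda_i=\min\left\{1,\ \frac{\Lambda}{z_i^\top\Sigma(\lambda)^{-1}z_i}\right\}\quad\text{for all }i.$$

Fix this $\lambda$, and write $\Sigma=\Sigma(\lambda)$ and $\|z\|^2=z^\top\Sigma^{-1}z$. Then $\lambda_i>0$ and $\lambda_i\|z_i\|^2\le\Lambda$, with equality whenever $\lambda_i<1$. Also,

$$\sum_i\pi_i\lambda_i\|z_i\|^2=\operatorname{tr}\big(\Sigma^{-1}(\Sigma-\mu I)\big)\le d+2.$$

Hence $\mathcal I=\{i:\lambda_i=1\}$ has $\pi(\mathcal I)\ge3/4$. In particular, it contains at least two classes.

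We let $\mu\to0$ along a sequence on which $\mathcal I$ is constant. This is possible because there are finitely many choices for $\mathcal I$.

*Step 3: each point is correlated with its score differences.* Let $S$ be the upper-left $(d+1)\times(d+1)$ block of $\Sigma^{-1}$. Thus $v^\top Sv=\|(v,0)\|^2$.

Take a point $x$ of class $y$, and put

$$\tilde x=(-\bar x,f_y(x)),\qquad s_k=z_k\cdot\tilde x=f_y(x)-f_k(x).$$

Separability gives $s_k>0$ for $k\ne y$. By Cauchy–Schwarz, every $v$ satisfies

$$(v\cdot\bar x)^2=((v,0)\cdot\tilde x)^2\le(v^\top Sv)(\tilde x^\top\Sigma\tilde x).$$

The choice $v=S^{-1}\bar x$ yields

$$\bar x^\top S^{-1}\bar x\le\tilde x^\top\Sigma\tilde x=Q+\mu|\tilde x|^2,\qquad Q=\sum_k\pi_k\lambda_ks_k^2,\tag{3}$$

where $|\cdot|$ is the Euclidean norm. Set $c_y(x)=0$, and for $k\ne y$ set

$$c_k(x)=\frac{(w_y-w_k)\cdot\bar x}{\|z_y-z_k\|\sqrt{\bar x^\top S^{-1}\bar x}}\in(0,1].$$

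If $y\in\mathcal I$, then $\|z_y-z_k\|\le2\sqrt{\Lambda/\lambda_k}$. Together with (3), this gives

$$\sum_k\pi_kc_k(x)^2\ \ge\ \frac1{4\Lambda}\cdot\frac{Q}{Q+\mu|\tilde x|^2}.\tag{4}$$

Now $Q\ge\sum_{k\in\mathcal I}\pi_ks_k^2$, which is positive and does not depend on $\mu$. So the last fraction in (4) tends to 1.

*Step 4: round with a random hyperplane.* Draw $g\sim N(0,S^{-1})$ and use the halfspace $\{g\cdot\bar x>0\}$. Define

$$\xi_{ik}=\operatorname{sign}\big(g^\top S(w_i-w_k)\big)=-\xi_{ki}.$$

For $x$ of class $i$ and $k\neq i$, the centered Gaussians $g\cdot\bar x$ and $g^\top S(w_i-w_k)$ have correlation $c_k(x)$. Sheppard's formula gives

$$\mathbb E_g\big[\xi_{ik}\mathbf 1\{g\cdot\bar x>0\}\big]=\frac{\arcsin c_k(x)}{\pi}\ \ge\ \frac{c_k(x)^2}{\pi},$$

where $\pi$ without a subscript is the usual constant. By antisymmetry,

$$D\ge\sum_{i,k}\pi_i\pi_k\xi_{ik}(F_i-F_k)=2\sum_{i,k}\pi_i\pi_k\xi_{ik}F_i.$$

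Take expectations and keep only the terms with $i\in\mathcal I$, the others being nonnegative. By (4) and dominated convergence,

$$\liminf_{\mu\to0}\mathbb E_gD\ \ge\ \frac2\pi\cdot\frac34\cdot\frac1{4\Lambda}=\frac3{32\pi(d+2)}>\frac1{34(d+2)}.$$

Some $\mu$ and $g$ therefore give the required halfspace. ∎

We next turn this into an error bound. The labels may now be noisy.

**Theorem 3.** *Suppose a flat linear classifier on $\mathbb R^d$, with an almost surely unique maximizer, has error $\eta$. Grow a tree level by level. At every leaf, use an $M$-ary linear split whose objective is at least $\alpha>0$ times the supremum over such splits. Label each leaf by its most frequent class. For $\delta\in(0,1)$, the error is at most $\max\{\delta,6\kappa\eta\}$ at every depth*

$$t\ \ge\ \frac{16\kappa^2}{\alpha^2}\,\ln\frac{eK}\delta\,\Big\lceil\log_2\frac1\delta\Big\rceil.$$

**Proof**

Let $Y^*$ be the label given by the flat classifier. Let $\eta_l$ be the probability that $Y\ne Y^*$ at leaf $l$.

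Replacing $Y$ by $Y^*$ moves both the joint law of label and child, and the product of its marginals, by at most $\eta_l$ in total variation. So it changes $V$ by at most $2\eta_l$. It also changes $G^g$ by at most $2\eta_l$, because $G^g$ is the probability that two independent labels differ.

Applying Theorem 2 to $(X,Y^*)$ shows that the chosen split has $V_l\ge\alpha(G^g_l/\kappa-3\eta_l)$. Averaging over the leaves at depth $t$,

$$V_t\ge\alpha\,(G^g_t/\kappa-3\eta).\tag{5}$$

Consider one node, with most frequent class 1. Put $\tau_i=\mathrm{TV}(p_{\cdot|i},p)$, and let $\Delta$ be the decrease in Shannon entropy caused by the split. Pinsker's inequality gives

$$\Delta=\sum_iq_i\,\mathrm{KL}(p_{\cdot|i}\,\|\,p)\ge2\sum_iq_i\tau_i^2.$$

Since $\sum_iq_i(p_{\cdot|i}-p)=0$, we have $q_1\tau_1\le\sum_{i\ne1}q_i\tau_i$. Hence

$$V\le2\sum_{i\ne1}q_i\tau_i\le\sqrt{2\epsilon\Delta}\le\sqrt{2G^g\Delta}.$$

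Cauchy–Schwarz over the leaves now gives $V_t^2\le2G^g_t(G^e_t-G^e_{t+1})$.

Call depth $t$ *bad* if $G^g_t>\max\{\delta,6\kappa\eta\}$. At a bad depth, (5) implies

$$G^e_t-G^e_{t+1}\ \ge\ \frac{\alpha^2}{8\kappa^2}\,G^g_t.\tag{6}$$

Fano's inequality gives $G^e\le\epsilon\ln(eK/\epsilon)$ at each leaf. The right side is concave and increasing in $\epsilon$. By (2), whenever $G^g_t\le u\le1$,

$$G^e_t\le u\ln(eK/u).\tag{7}$$

Group the bad depths according to the interval $(u/2,u]$ that contains $G^g_t$, where $u\in\{1,\frac12,\frac14,\dots\}$ and $u>\delta$. There are at most $\lceil\log_2(1/\delta)\rceil$ groups.

Shannon entropy is nonnegative and never increases with depth. So (6) and (7) allow at most $16\kappa^2\alpha^{-2}\ln(eK/\delta)$ depths in each group. Gini entropy also never increases, so the bad depths form an initial segment. At every later depth, (2) bounds the error. ∎

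For constant $M$, $\alpha$ and $\delta$, this tree has $K^{O(d^2)}$ leaves. We now show that the exponent must grow with $d$ for every fast tree.

We use a more generous model. In a **linear tree**, each internal node holds some affine functions and selects one child from their signs. Each leaf holds a list of classes, as in the Recall Tree.

The tree has **cost** at most $T$ if, on every root-to-leaf path, the number of affine functions plus the length of the list is at most $T$. Its **accuracy** is the probability that the list reached contains the true class. An ordinary $M$-ary tree of depth $t$ has cost at most $\binom M2t+1$.

**Theorem 4.** *For all positive integers $r,m,n$, there is a linearly separable problem with $K=(mn)^r$ classes in dimension $(2m-1)r$ with the following property. For every integer $b\ge1$, every linear tree with $N$ leaves and cost at most $T$ has accuracy at most*

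$$\binom{b-1}{r}m^{-r}+N\left(\frac{22(rT+b)}{bn}\right)^b.\tag{8}$$

**Proof**

*Step 1: the problem.* Take $rm$ blocks, divided into $r$ groups of $m$. Block $j$ has two coordinates $(u_j,t_j)$. Let $e_j$ be the unit vector of $t_j$, and let $\beta_j(f)$ be the coefficient of $t_j$ in an affine function $f$.

Choose real numbers $a_{j,i}$, for all blocks $j$ and $i\in[n]=\{1,\dots,n\}$, that are algebraically independent over $\mathbb Q$. For $s\in[n]^{rm}$, let $x_s$ be the point with

$$u_j=a_{j,s_j},\qquad t_j=a_{j,s_j}^2.$$

Draw $s$ uniformly. Independently, *mark* one uniformly random block in each group. For a small $\tau>0$ fixed in Step 2, put

$$X=x_s-\tau\sum_{j\text{ marked}}e_j.$$

The label is the tuple of pairs $(j,s_j)$ over the marked blocks.

To check separability, define $g_{j,i}=2a_{j,i}u_j-a_{j,i}^2-t_j$. Then

$$g_{j,i}(X)=-(a_{j,s_j}-a_{j,i})^2+\tau\,\mathbf 1\{j\text{ marked}\}.$$

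In each group, the true pair is the unique maximizer. Score a class by the sum of its $r$ functions $g_{j,i}$. The true class is then the unique maximizer.

Choose one block $j_0$ in each group, and add $t_{j_0}$ to all functions $g_{j,i}$ of that group. The maximizer is unchanged. The scores now depend only on the $u_j$ and the differences $t_j-t_{j_0}$, which are $(2m-1)r$ linear coordinates. A linear tree on these coordinates is also a linear tree on $\mathbb R^{2mr}$. So it suffices to prove (8) in $\mathbb R^{2mr}$.

*Step 2: a hyperplane is rarely sensitive to many blocks.* We show that the following holds for sufficiently small $\tau$.

**Claim.** Let $A$ be a set of $b$ blocks. For each $j\in A$, let $f_j$ be an affine function with $\beta_j(f_j)\ne0$. Then

$$\Pr_s\big[\,|f_j(x_s)|\le r\tau|\beta_j(f_j)|\ \text{ for all }j\in A\,\big]\le(4/n)^b.\tag{9}$$

For $E\subseteq[n]^{rm}$, let $W_E$ be the span of the differences $x_s-x_{s'}$ with $s,s'\in E$. Whenever $e_j\in W_E$, fix one expression of $e_j$ as a linear combination of these differences.

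There are finitely many pairs $(E,j)$. So some $\Gamma\ge1$ bounds the sum of the absolute coefficients in all these expressions. Fix $\tau<1/(2r\Gamma)$.

Now let $E$ be the event in (9). If $e_j\in W_E$ for some $j\in A$, applying the linear part of $f_j$ gives

$$|\beta_j(f_j)|\le2r\tau\Gamma\,|\beta_j(f_j)|,$$

which is impossible. A real vector space is not a finite union of proper subspaces. Hence there is $\theta\perp W_E$ with $\theta\cdot e_j\ne0$ for every $j\in A$.

Fix the coordinates of $s$ outside $A$, and let $E'\subseteq[n]^A$ be the corresponding slice of $E$. On $E'$, the sum

$$\sum_{j\in A}P_j(a_{j,s_j})$$

is constant. Here $P_j$ is the quadratic without constant term whose two coefficients are the coordinates of $\theta$ in block $j$. Its leading coefficient is nonzero.

Represent each $s\in E'$ by the indicator vector of $\{(j,s_j):j\in A\}$ in $\{0,1\}^{A\times[n]}$. Let $\rho$ be the dimension of the affine hull of these vectors. The $bn$ numbers $P_j(a_{j,i})$ satisfy $\rho$ independent homogeneous linear relations over $\mathbb Q$.

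Therefore these numbers and the $2b$ coefficients generate a field of transcendence degree at most $bn-\rho+2b$. Each $a_{j,i}$ with $j\in A$ is algebraic over this field. Algebraic independence forces $bn\le bn-\rho+2b$, that is, $\rho\le2b$.

An affine space of dimension $\rho$ contains at most $2^\rho$ zero-one vectors, because it projects injectively onto some $\rho$ coordinates. So $|E'|\le4^b$. Averaging over the slices proves (9).

*Step 3: simulate the tree by probing blocks.* At each leaf, append to the path the $r$ functions $g_{j,i}$ of every class in its list. Each path now carries an ordered sequence of at most $rT$ affine functions.

Consider a simulator that knows $s$ and may *probe* a block to learn whether it is marked. It maintains the point

$$x'=x_s-\tau\sum_{j\text{ probed and marked}}e_j.$$

It processes each function $f$ on the path as follows. Let $j$ be the unprobed block with the largest $|\beta_j(f)|$, breaking ties in a fixed order. If

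$$\beta_j(f)\ne0\quad\text{and}\quad|f(x')|\le r\tau|\beta_j(f)|,\tag{10}$$

it probes $j$, updates $x'$, and repeats. If (10) fails, or no block is left, it records the sign of $f(x')$ and moves on.

At most $r$ marked blocks are unprobed. So when the simulator moves on, either $f(X)=f(x')$ or $|f(X)-f(x')|<|f(x')|$. It therefore follows the true path of $X$.

Suppose the final list contains the true class. For each marked block $j$, the function $g_{j,s_j}$ is processed. It involves only block $j$, and it vanishes at $x'$ as long as $j$ is unprobed. Hence **success implies that all $r$ marked blocks are probed.**

*Step 4: runs with fewer than $b$ probes.* Fix $s$. The simulator is deterministic. If it finds all the marked blocks, the positions of its $r$ positive answers determine them.

So at most $\binom{b-1}r$ of the $m^r$ markings give success with fewer than $b$ probes. This is the first term of (8).

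*Step 5: runs with at least $b$ probes.* Describe such a run by three items:

1. the leaf reached;
2. how many of the first $b$ probes were made at each function on its path;
3. the answers to those $b$ probes.

There are at most $N\binom{rT+b-1}b2^b$ descriptions.

A description determines the $b$ distinct blocks probed and the function responsible for each. It also determines the shift $x'-x_s$ just before each probe. Absorb that shift into the constant term of the function. The $b$ conditions (10) then form an event of the type in (9).

A union bound shows that the probability of at least $b$ probes is at most

$$N\binom{rT+b-1}b\Big(\frac8n\Big)^b\le N\left(\frac{8e(rT+b)}{bn}\right)^b.$$

Since $8e<22$, this gives the second term of (8). ∎

**Corollary 5.**

*(a) For all $K\ge d\ge1$, there is a linearly separable $K$-class problem in $\mathbb R^d$ with the following property. Put $m=\lceil d/2\rceil$. For every $T\ge d$, a linear tree of cost at most $T$ with $N$ leaves satisfies*

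$$N\ge\frac14\Big(\frac K{352T}\Big)^{d/8}\quad\text{if its accuracy is at least }\tfrac12,$$

$$N\ge\frac1{2m}\Big(\frac K{88T}\Big)^{m}\quad\text{if its accuracy is at least }1-\tfrac1{2m}.$$

*(b) Fix positive integers $a$ and $c$. For infinitely many $K$, there is a linearly separable $K$-class problem of dimension at most $\ln^2K$ on which every linear tree with at most $K^c$ leaves and cost at most $(\ln K)^a$ has accuracy at most*

$$K^{-1/(a+3)+o(1)}.$$

**Proof**

(a) Take $r=1$ and $n=\lfloor K/m\rfloor\ge K/(2m)$. Pad with unused classes and coordinates. For $b\le m$ we have $b\le T$, so (8) is at most

$$\frac{b-1}m+N\Big(\frac{88mT}{bK}\Big)^b.$$

The choice $b=\lceil m/4\rceil$ gives the first bound, which is trivial when $K<352T$. The choice $b=m$ gives the second.

(b) Take $r=m$ and $n=m^{a+2}$, so that $K=m^{(a+3)m}$. For large $m$, the dimension is at most $\ln^2K$, and $22(T+1)/n\le1/m$.

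Put $C=c(a+3)+1$ and $b=Cm$. The first term of (8) is at most $(eC/m)^m$. The second is at most $K^cm^{-Cm}=m^{-m}$. Their sum is $K^{-1/(a+3)+o(1)}$. ∎

Part (b) also covers ensembles. By a union bound, pooling the lists of such trees needs $K^{1/(a+3)-o(1)}$ trees to reach constant accuracy.

Part (a) is close to optimal. For large $K\ge d^3$, it forces a binary tree of accuracy $1/2$ to have depth $\Omega(d\log K)$, against the upper bound $d^{1+o(1)}\log K$ from Section 2.3. For fixed $d$, the exponent $\lceil d/2\rceil$ is the one that Clarkson's (1988) nearest-neighbor structure approaches, although that structure is not a linear tree in our sense.

## 4. Examples

Two exact examples show that the order of the bound in Theorem 2 cannot be improved, and that its hypothesis cannot be relaxed to pairwise separability. Both use the following consequence of the triangle inequality, valid for any distribution $p^0$ on the children:

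$$V\le2\sum_iq_i\,\mathrm{TV}(p_{\cdot|i},p^0).\tag{11}$$

**Example 1: the order $1/d$ is optimal for fixed $M$.** Let $K=d\ge2$, with uniform labels, so that $G^g\ge1/2$. Let $Z_1,\dots,Z_d$ be independent, with $\ln Z_j$ uniform on $[0,L]$ and $L=d^2(d+1)\ln(d+1)$. Given $Y=i$, obtain $X$ from $Z$ by setting coordinate $i$ to zero. The scores $-x_j$ separate the classes.

Fix an affine function $c_0+\sum_jc_jx_j$, and consider its terms $c_0,c_1Z_1,\dots,c_dZ_d$. Two given nonzero terms have absolute values within a factor $d+1$ with probability at most $2\ln(d+1)/L$.

So with probability at least $1-1/d$, either all terms vanish or one exceeds all the others combined in absolute value. In that case, at most one coordinate can change the sign when it is set to zero. The expected number of such coordinates is thus at most 2.

An $M$-ary linear split is determined by $\binom M2$ signs. Taking $p^0$ to be the routing distribution of $Z$ in (11), every such split has

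$$V\le\frac{2M(M-1)}d.$$

**Example 2: pairwise separability is not enough.** Take $K\ge3$ equally likely classes in $\mathbb R^3$. Put $v_i=(1,i,i^2)$, and choose offsets $o_i$ of norm at most 1 so that the lines $o_i+\mathbb Rv_i$ are disjoint. Let $R$ be symmetric, with $\ln|R|$ uniform on $[0,L]$. Given $Y=i$, put $X=o_i+Rv_i$. The classes lie on disjoint segments, so any two are separated by a plane.

Any three of the $v_i$ are linearly independent. By compactness, there is $\sigma\in(0,1]$ such that every unit vector $g$ has $|g\cdot v_i|\in[\sigma,1/\sigma]$ for all but at most two $i$.

Fix a halfspace $\{g\cdot x>\theta\}$ and one of the remaining classes $i$. By symmetry of $R$,

$$F_i=\Pr\big[\,|g\cdot v_i|R+g\cdot o_i>\theta\,\big].$$

This event can differ from $\{R>\theta\}$ only if $|R|<2/\sigma$, or if $|R|$ is within a factor $2/\sigma$ of $|\theta|$. Those cases have total probability at most $3\ln(2/\sigma)/L$. For large $L$, (11) shows that every halfspace has

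$$V\le5/K.$$

Thus no analogue of Theorem 2 that is independent of $K$ holds for pairwise separable classes, even in dimension three.

## 5. Conclusion

For labels given by a flat linear classifier, the weak hypothesis assumption need not be assumed. The best linear split achieves a fraction $\Omega(1/d)$ of the Gini entropy, and for fixed arity this is sharp. Approximately maximizing the LOM objective then gives depth logarithmic in $K$. The cost is in size: in the worst case, every accurate linear tree of cost $K^{1-\Omega(1)}$ has $K^{\Omega(d)}$ leaves.

The results have limits. Theorems 2 and 3 concern population quantities, and they do not show that the online LOM updates find the required splits. The lower bounds use very small margins and a single path through each tree, so they do not cover beam search or shared subtrees. We also leave open whether the LOM objective itself needs depth proportional to $d^2$, and whether the factor $d$ multiplying the noise is necessary.
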